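# A SHORT ROUTE FROM STEIN'S UNBIASED RISK ESTIMATE TO THE CONSISTENCY OF GENERALIZED CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

Short title: Consistency of G.C.V.

AMS Subject Classification: Primary 62G08; Secondary 62J05, 62J07

Keywords and Phrases: generalized cross-validation; model selection; nearest neighbor estimates; ridge regression; smoothing splines; Stein's unbiased risk estimate.

## SUMMARY

Ker-Chau Li showed that Stein's unbiased risk estimate tracks the loss of a Stein estimate uniformly in the unknown mean. He also showed that this survives selection by generalized cross-validation (G.C.V.), and that the selected estimate is consistent. We give a short, self-contained proof of these results. It rests on Pythagoras' theorem and one integration by parts, and needs no central limit theorem, martingale maximal inequality or nearest neighbor packing lemma. The shorter argument also gives more. Normality is dropped for ridge regression and smoothing splines, and nearest neighbor estimates are treated in any compact metric space with four moments instead of eight.

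## 1. Introduction

Suppose that several linear estimates of a mean vector are available and that the data are used to pick one. We then want to know whether the choice is good, and whether its error can be read off from the same data.

To fix notation, let $y=\mu+\varepsilon\in R^n$, where the $\varepsilon_i$ are independent with mean $0$ and known variance $\sigma^2>0$. The candidates are $\hat\mu(h)=M(h)y$, $h\in H_n$. Dependence on $n$ is usually suppressed. With $A(h)=I-M(h)$, the Stein estimate and its risk estimate (Stein 1981), in the form used by Li (1983, 1985), are

$$\tilde\mu(h)=y-\frac{\sigma^2\operatorname{tr}A(h)}{\|A(h)y\|^2}A(h)y,\qquad
\mathrm{SURE}(h)=\sigma^2-\frac{\sigma^4(\operatorname{tr}A(h))^2}{n\|A(h)y\|^2}. \tag{1.1}$$

When $A(h)y=0$ they are taken to be $y$ and $\sigma^2$. Let $\hat h$ minimize SURE. This is the G.C.V. choice of Craven and Wahba (1979), whose criterion is $n\|A(h)y\|^2/(\operatorname{tr}A(h))^2$. Put

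$$L(h)=n^{-1}\|\tilde\mu(h)-\mu\|^2,\qquad L_0(h)=n^{-1}\|\hat\mu(h)-\mu\|^2,\qquad
\Delta_n=\sup_{h\in H_n}|\mathrm{SURE}(h)-L(h)|.$$

Li's main result consists of two assertions.

**(I)** For every $\delta>0$, $\ \sup_{\mu\in R^n}P\{\Delta_n\ge\delta\}\to0$. In particular, $\mathrm{SURE}(\hat h)$ is uniformly consistent for $L(\hat h)$.

**(II)** Along any sequence of means for which some nonrandom $h_n\in H_n$ gives $L_0(h_n)\to0$ in probability, $L(\hat h)\to0$ in probability.

He proves (I) for one arbitrary matrix (Theorem 3.1). He then proves both assertions for classes of bounded size, nearest neighbor estimates, model selection, ridge regression and smoothing splines (Theorems 4.2–4.7). Each of these theorems is contained in the theorem with the same number below. Numbers and comparisons refer to the 1983 report.

We know of no proof of these statements other than Li's. Li (1986, 1987) went on to study asymptotic optimality under further conditions on the risks. Kneip (1994) analyzed $C_L$ for ordered linear smoothers by chaining, with subgaussian errors; see also Künzel, Pollard and Yang (2014). Bellec and Zhang (2021) computed the mean squared difference between SURE and the loss for normal errors and estimates with square integrable gradient, a property that (1.1) can lack. Patil et al. (2021) and Shinkyu (2026) compare G.C.V. with the prediction risk of ridge regression under random designs.

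Our argument is shorter than Li's in four places.

(i) For one matrix, Li controls the denominator of (1.1) through two case distinctions, two passages to subsequences and the Lindeberg–Feller theorem. We use one integration by parts.

(ii) To compare $\tilde\mu$ with $\hat\mu$, he quotes a theorem of Li and Hwang (1984). We use Pythagoras' theorem.

(iii) For nearest neighbors, he bounds an operator norm by a Euclidean packing lemma from another paper. We use the Cauchy–Schwarz inequality and need no such bound.

(iv) For ridge regression, his longest proof, he gives separate maximal inequality arguments for a quadratic and a linear term, the latter on $n+1$ eigenvalue intervals. We bound both terms at once by second moments on a grid. This does not require independence in the eigenbasis, so normality is no longer needed.

Section 2 records the geometry, Section 3 treats one matrix, and Section 4 treats selection. The remaining proofs are in Section 5, where the steps kept from Li are identified. His later sections, on confidence sets, unknown variance and a variant of G.C.V., are not reconsidered.

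## 2. The Stein estimate as a step along a line.

Dividing the data by $\sigma$, we take $\sigma=1$ from now on. Write $\|A\|$ for the operator norm and $\|A\|_F^2=\operatorname{tr}A'A$. Fix $h$ and define

$$Z=\langle\varepsilon,Ay\rangle-\operatorname{tr}A,\qquad D=\|Ay\|^2,\qquad G=ED=\|A\mu\|^2+\|A\|_F^2,$$

$$\tau=\operatorname{tr}A/\sqrt D,\qquad \rho=Z/\sqrt D,$$

with $\tau=\rho=0$ when $D=0$.

Suppose $D>0$ and let $u=Ay/\sqrt D$. Both $\hat\mu=y-\sqrt D\,u$ and $\tilde\mu=y-\tau u$ lie on the line $\{y-cu: c\in R\}$. Since $\langle\varepsilon,u\rangle=\tau+\rho$, Pythagoras' theorem gives

$$\|y-cu-\mu\|^2=\|\varepsilon\|^2-(\tau+\rho)^2+(\tau+\rho-c)^2 .$$

Thus $|\rho|$ is the distance from $\tilde\mu$ to the point of the line nearest to $\mu$. Taking $c=\tau$ and $c=\sqrt D$, and noting that $n\,\mathrm{SURE}=n-\tau^2$, we obtain

$$n(L-\mathrm{SURE})=\|\varepsilon\|^2-n-2\tau\rho, \tag{2.1}$$

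$$L\le L_0+\rho^2/n. \tag{2.2}$$

The Cauchy–Schwarz inequality adds

$$|\operatorname{tr}A|\le\|\varepsilon\|\sqrt D+|Z|,\qquad\text{and so}\qquad |\tau|\le\|\varepsilon\|+|\rho|. \tag{2.3}$$

All three statements remain true when $D=0$. Identity (2.1) underlies Li's (3.4). For $A=I$, geometric accounts of shrinkage go back to Stein; see Brown and Zhao (2012).

## 3. Estimating the loss for one matrix.

The following conditions will be used, with constants $m$ and $K$ free of $i$ and $n$.

(A.1) $\quad E\varepsilon_i^4\le m$.

(A.1′) $\quad E\varepsilon_i^8\le m$.

(A.2) $\quad\varepsilon_i$ has a density bounded by $K$.

Li writes (A.2) as a bound on the probabilities of intervals, which is equivalent up to the value of $K$. His (A.1′) also asks for common fourth and sixth moments, which we do not need.

The letter $C$ denotes constants depending only on $m$ and, when (A.2) is assumed, on $K$. The symbols $O_p$ and $o_p$ are always uniform in $\mu$. For instance, $X_n=O_p(c_n)$ means that $\limsup_n\sup_\mu P\{|X_n|>xc_n\}\to0$ as $x\to\infty$. Under (A.1), Chebyshev's inequality gives

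$$\|\varepsilon\|^2=n+O_p(n^{1/2}). \tag{3.1}$$

**Theorem 3.1.** *Under (A.1) and (A.2), uniformly in $\mu$ and in the matrix $A$,*

$$\rho=O_p(1)\qquad\text{and}\qquad \mathrm{SURE}-L=O_p(n^{-1/2}).$$

## 4. Consistency and uniform consistency after G.C.V.

For a class of matrices, Section 2 reduces the problem to bounds on $\tau$ and $\rho$.

**Theorem 4.1.** *Assume (A.1).*

(a) *If $\sup_h|\tau(h)\rho(h)|=o_p(n)$, then (I) holds. This is the case if $\sup_h|\rho(h)|=o_p(n^{1/2})$.*

(b) *If (I) holds and $\rho(h_n)=o_p(n^{1/2})$ for every nonrandom sequence $h_n$, then (II) holds. In particular, (I) implies (II) under (A.2).*

*Proof.* Part (a) follows from (2.1), (2.3) and (3.1). For (b), the definition of $\hat h$ and (2.2) give

$$L(\hat h)\le \mathrm{SURE}(h_n)+\Delta_n\le L(h_n)+2\Delta_n\le L_0(h_n)+\rho(h_n)^2/n+2\Delta_n .$$

Under (A.2), $\rho(h_n)=O_p(1)$ by Theorem 3.1. □

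### 4.1. Classes of bounded size.

Theorem 3.1 and a union bound give (I), and Theorem 4.1(b) then gives (II).

**Theorem 4.2.** *Under (A.1) and (A.2), if $\#H_n$ is bounded, then (I) and (II) hold.*

### 4.2. Finite classes.

When $\#H_n$ grows, a quantitative union bound is available.

**Theorem 4.3.** *Under (A.1′), for every $\delta>0$ and every $\mu$,*

$$P\{\Delta_n\ge2\delta\}\le P\{|n^{-1}\|\varepsilon\|^2-1|\ge\delta\}+\frac{C\,\#H_n}{\delta^4n^2}+C\sum_{h:\,A(h)\ne0}\frac{\|A(h)\|^4}{\|A(h)\|_F^4}.$$

#### 4.2.a. Nearest neighbor estimates.

Let $x_1,\dots,x_n$ be distinct points of a fixed compact metric space. Let $x_{i(j)}$ be the $j$th nearest of them to $x_i$, with ties broken by a fixed rule, so that $i(1)=i$. For $h\in H_n=\{1,\dots,n\}$, set $\hat\mu_i(h)=\sum_{j\le h}w_{n,h}(j)y_{i(j)}$. Assume that, for some fixed $\delta'>0$,

$$w_{n,h}(1)\ge\dots\ge w_{n,h}(h)\ge0,\qquad\sum_{j\le h}w_{n,h}(j)=1,\qquad w_{n,h}(1)\le1-\delta'\ \text{ for }h\ge2. \tag{4.1}$$

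**Theorem 4.4.** *Under (A.1) and (4.1), (I) and (II) hold. Suppose also that $\mu_i=f(x_i)$ for a continuous $f$, and that some $h_n$ satisfies $h_n/n\to0$ and $w_{n,h_n}(1)\to0$. Then $L(\hat h)\to0$ in probability.*

#### 4.2.b. Model selection.

Here $M(h)$ is the orthogonal projection on a subspace of dimension $d(h)$. The subspaces need not be nested.

**Theorem 4.5.** *Assume (A.1′) and (A.2). Suppose that for every $\gamma>0$ there are sets $H_n'\subset H_n$, of size bounded in $n$, with $\sum_{h\notin H_n'}(n-d(h))^{-2}\le\gamma$. Then (I) and (II) hold.*

### 4.3. Continuous classes.

Both remaining examples are covered by one lemma, which uses only monotonicity in $h$.

**Lemma 4.1.** *Let $A(h)=U\operatorname{diag}(a_1(h),\dots,a_n(h))U'$ for $0\le h\le\infty$, where $U$ is orthogonal. Suppose that each $a_i$ is continuous and nondecreasing, and that $0\le a_i\le a_n\equiv1$. Under (A.1) and (A.2),*

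$$\sup_h|\tau(h)\rho(h)|=O_p\big(n^{3/4}(\log n)^{1/2}\big).$$

#### 4.3.a. Ridge regression.

For an arbitrary design matrix $X$, let $M(h)=X(X'X+hI)^{-1}X'$ and $H_n=[0,\infty]$. As in Li's paper, the estimates and SURE are defined at the endpoints by limits.

If $\lambda_1\ge\dots\ge\lambda_n\ge0$ are the eigenvalues of $XX'$, then $A(h)$ has eigenvalues $h/(h+\lambda_i)$ in a basis free of $h$. Multiplying $A(h)$ by a positive number changes none of $\tilde\mu$, SURE, $\tau$ and $\rho$. In computing them we may therefore use the eigenvalues

$$a_i(h)=\frac{h+\lambda_n}{h+\lambda_i}, \tag{4.2}$$

extended continuously to $[0,\infty]$. These satisfy the hypotheses of Lemma 4.1.

The rescaled matrices at the two endpoints are nonzero, so under (A.2) they have $D>0$ almost surely. They therefore give the required limits, and (2.1) and (2.2) hold at the endpoints by continuity. Lemma 4.1, (2.1) and Theorem 4.1 now yield the following.

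**Theorem 4.6.** *Under (A.1) and (A.2), (I) and (II) hold for ridge regression, and $\Delta_n=O_p(n^{-1/4}(\log n)^{1/2})$.*

#### 4.3.b. Smoothing splines.

Let $x_1,\dots,x_n\in[0,1]$ be distinct, with $n>r$. Let $\hat\mu(h)$ consist of the values at these points of the minimizer of

$$n^{-1}\sum_i(y_i-f(x_i))^2+h\int_0^1 f^{(r)}(x)^2\,dx .$$

Then $M(h)=(I+h\Omega)^{-1}$ for a nonzero nonnegative definite matrix $\Omega$ free of $h$ (Demmler and Reinsch 1975). The preceding argument applies with the $\lambda_i$ equal to the reciprocals of the eigenvalues of $\Omega$, and with $a_i\equiv0$ in (4.2) when $\lambda_i=\infty$.

**Theorem 4.7.** *Under (A.1) and (A.2), the conclusions of Theorem 4.6 hold for smoothing splines.*

## 5. Proofs.

### 5.1. Proof of Theorem 3.1.

We use two lemmas, both proved at the end of this subsection. Write $|X|_p=(E|X|^p)^{1/p}$ and $q(B)=\langle\varepsilon,B\varepsilon\rangle-\operatorname{tr}B$.

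**Lemma 5.1.** *Under (A.1), $|\langle b,\varepsilon\rangle|_4\le C\|b\|$ for every vector $b$. For every matrix $B$, the bound $|q(B)|_p\le C\|B\|_F$ holds with $p=2$ under (A.1), and with $p=4$ under (A.1′).*

**Lemma 5.2.** *Under (A.2), for all $\mu$, $A\ne0$ and $\eta>0$,*

$$P\{\|Ay\|\le\eta\|A\|_F\}\le(12K\eta)^{1/2}.$$

We may assume $A\neq0$. Since $Z=q(A)+\langle A\mu,\varepsilon\rangle$, Lemma 5.1 gives, for the same values of $p$,

$$|Z|_p\le C\sqrt G. \tag{5.1}$$

Let $0<\gamma\le1$. By Lemma 5.2 and Markov's inequality, outside an event of probability at most $(12K\gamma)^{1/2}+\gamma^2$ we have $\|A\|_F<\|Ay\|/\gamma$ and $\|A\varepsilon\|\le\|A\|_F/\gamma$. In that case

$$\sqrt G\le\|A\|_F+\|A\varepsilon\|+\|Ay\|<3\gamma^{-2}\sqrt D .$$

Setting $\eta=\gamma^4/9$, and enlarging $C$ to cover $\eta>1/9$, we get

$$P\{D\le\eta G\}\le C\eta^{1/8}\qquad\text{for all }\eta>0. \tag{5.2}$$

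By (5.1) and (5.2), $\rho=(Z/\sqrt G)(G/D)^{1/2}=O_p(1)$. Then $\tau=O_p(n^{1/2})$ by (2.3) and (3.1), and (2.1) completes the proof. □

**Proof of Lemma 5.1.** These bounds are special cases of Whittle (1960). We include a standard short argument.

If $E(d\mid S)=0$, then expanding the fourth power and using $4Sd^3\le2S^2d^2+2d^4$ gives

$$E(S+d)^4\le ES^4+8ES^2d^2+3Ed^4\le(|S|_4^2+4|d|_4^2)^2 .$$

By induction, martingale differences satisfy $|\sum d_i|_p^2\le4\sum|d_i|_p^2$ for $p=4$. For $p=2$ this holds by orthogonality.

Taking $d_i=b_i\varepsilon_i$ proves the first assertion. For the second, $q(B)$ is the sum of the martingale differences

$$d_i=B_{ii}(\varepsilon_i^2-1)+\varepsilon_i\sum_{j<i}(B_{ij}+B_{ji})\varepsilon_j .$$

Independence and the first assertion give $|d_i|_p^2\le CB_{ii}^2+C\sum_{j<i}(B_{ij}^2+B_{ji}^2)$. Now sum over $i$. □

**Proof of Lemma 5.2.** Much sharper small ball bounds are known (Rudelson and Vershynin 2015). The direct argument below is in the spirit of the concentration inequalities of Stein's method (Chen, Goldstein and Shao 2011), and starts from a classical identity about the median.

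Let $F_i$ be the distribution function of $y_i$ and $m_i$ a median. Put $s_i=\operatorname{sign}(y_i-m_i)$ and $\psi_i=\min(F_i,1-F_i)$. The $s_i$ are independent fair signs, and $\psi_i(y_i)$ is uniform on $[0,\frac12]$. For smooth, bounded, nondecreasing $g$, Fubini's theorem and (A.2) give

$$E\,s_ig(y_i)=E|g(y_i)-g(m_i)|=\int\psi_i(x)g'(x)\,dx\ \ge\ K^{-1}E\,\psi_i(y_i)g'(y_i). \tag{5.3}$$

Normalize so that $\|A\|_F=1$, and let $c_i$ be the $i$th column of $A$. Let $\mathcal E=\{\|Ay\|\le\eta\}$ and $\phi(y)=(\|Ay\|^2+\eta^2)^{1/2}$. Then $\partial_i\phi=\langle c_i,Ay\rangle/\phi$ is bounded, and

$$\partial_i^2\phi=\frac{\|c_i\|^2}{\phi}-\frac{\langle c_i,Ay\rangle^2}{\phi^3}\ \ge\ \frac{\|c_i\|^2\eta^2}{\phi^3}\ \ge\ \frac{\|c_i\|^2}{3\eta}1_{\mathcal E}.$$

With $\alpha=P(\mathcal E)$, the uniform law of $\psi_i(y_i)$ gives

$$E\,\psi_i(y_i)1_{\mathcal E}\ge\int_0^{\alpha/2}(\alpha-2t)\,dt=\alpha^2/4 .$$

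Apply (5.3) to $g=\partial_i\phi$, conditionally on the other coordinates, and sum over $i$. Since $\sum\|c_i\|^2=E\|As\|^2=1$,

$$\frac{\alpha^2}{12\eta}\le\sum_iE\,\psi_i(y_i)\,\partial_i^2\phi\le K\,E\frac{\langle As,Ay\rangle}{\phi}\le K\,E\|As\|\le K. \qquad\square$$

### 5.2. Proofs of Theorems 4.3 and 4.5.

These two union bounds follow Li. Let $A\ne0$. Since $D-G=q(A'A)+2\langle A'A\mu,\varepsilon\rangle$, Lemma 5.1 gives $|D-G|_p\le C\|A\|\sqrt G$. Hence, with $p$ as in that lemma,

$$P\{D\le G/2\}\le C(\|A\|^2/G)^{p/2}. \tag{5.4}$$

Also $|\operatorname{tr}A|\le\sqrt{nG}$, so $|\tau\rho|\le2\sqrt n\,|Z|/\sqrt G$ when $D>G/2$. Taking $p=4$ in (5.1) and (5.4), we find

$$P\{2|\tau\rho|\ge n\delta\}\le C\delta^{-4}n^{-2}+C\|A\|^4/\|A\|_F^4 .$$

Summing over $h$ and using (2.1) proves Theorem 4.3.

For Theorem 4.5, apply Theorem 4.2 to $H_n'$ and Theorem 4.3 to its complement. On the complement, $\|A\|^4/\|A\|_F^4=(n-d(h))^{-2}\ge n^{-2}$. Therefore

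$$\limsup_n\ \sup_\mu P\{\Delta_n\ge2\delta\}\le C(1+\delta^{-4})\gamma .$$

Since $\gamma$ is arbitrary, (I) holds, and (II) follows from Theorem 4.1(b). □

### 5.3. Proof of Theorem 4.4.

Let $N_j$ be the matrix that averages the $j$ nearest neighbors with equal weights. Then $N_1=I$ and $\|N_j\|_F^2=n/j$. By (4.1), $M(h)$ is a convex combination of $N_1,\dots,N_h$, with coefficients $j(w_{n,h}(j)-w_{n,h}(j+1))$, where $w_{n,h}(h+1)=0$. (Li uses this summation by parts for his operator norm bound.) With $0/0=0$, define

$$V=\max_h\frac{|\langle A(h)\mu,\varepsilon\rangle|}{\|A(h)\mu\|},\qquad W=\max_j\big(\|N_j\varepsilon\|+|q(N_j)|\big).$$

Bounding maxima by sums and using Lemma 5.1, we get $EV^4\le Cn$ and $EW^2\le C\sum_{j\le n}n/j$. Thus

$$V=O_p(n^{1/4}),\qquad R:=2W(V+1)=O_p\big(n^{3/4}(\log n)^{1/2}\big).$$

Since $A(h)=N_1-M(h)$, both $\|A\varepsilon\|$ and $|q(A)|$ are at most $2W$. Consequently, for every $h$,

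$$|Z|\le V\|A\mu\|+2W\le V\sqrt D+R .$$

For $h\ge2$, insert this in (2.3) to obtain

$$\delta'n\le\operatorname{tr}A\le(\|\varepsilon\|+V)\sqrt D+R .$$

As $R=o_p(n)$ and $\|\varepsilon\|+V=O_p(n^{1/2})$, this forces $\max_{h\ge2}D^{-1/2}=O_p(n^{-1/2})$. For $h=1$ we have $A=0$ and $\rho=0$. Hence

$$\max_h|\rho|\le V+R\max_{h\ge2}D^{-1/2}=o_p(n^{1/2}),$$

and Theorem 4.1 gives (I) and (II).

For the last assertion it suffices to show that $EL_0(h_n)\to0$. Given $\gamma>0$, choose $t>0$ so that $f$ differs by at most $\gamma$ at points within distance $t$. Partition the space into finitely many cells, say $k$, of diameter at most $t$. If the cell of $x_i$ contains at least $h_n$ design points, the bias at $x_i$ is at most $\gamma$ in absolute value. At most $kh_n$ design points lie in the other cells. So

$$EL_0(h_n)=n^{-1}\|A(h_n)\mu\|^2+\sum_jw_{n,h_n}(j)^2\le\gamma^2+4\|f\|_\infty^2\frac{kh_n}{n}+w_{n,h_n}(1).$$

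Let $n\to\infty$ and then $\gamma\to0$. □

### 5.4. Proof of Lemma 4.1.

Let $u_i$ be the $i$th column of $U$, and put

$$g_i=(1+\langle u_i,\mu\rangle^2)^{1/2},\qquad v_i(h)=g_ia_i(h),\qquad \xi_i=\frac{\langle u_i,\varepsilon\rangle\langle u_i,y\rangle-1}{g_i}.$$

Then $Z(h)=\langle v(h),\xi\rangle$ and $G(h)=\|v(h)\|^2\ge1$. Applying (5.1) to the matrix $u_iu_i'$ gives $E\xi_i^2\le C$, so $\|\xi\|=O_p(n^{1/2})$.

Both $G(h)$ and $D(h)=\sum_i a_i(h)^2\langle u_i,y\rangle^2$ are continuous and nondecreasing. For $\theta>0$, form a finite nonrandom grid by letting $h_k$ be the smallest solution of

$$G(h_k)=(1+\theta)^kG(0),\qquad k=0,1,\dots,$$

for as long as a solution exists. If $h_k$ is the last grid point not exceeding $h$, then

$$G(h_k)\le G(h)\le(1+\theta)G(h_k). \tag{5.5}$$

We bound the two factors in

$$|\tau\rho|=\frac GD\cdot\frac{|Z|\operatorname{tr}A}{G}. \tag{5.6}$$

*First factor.* Take $\theta=1$, as Li does at this step. Then $D(h)/G(h)\ge\frac12D(h_k)/G(h_k)$. Since $\|A(h)\|=1$, (5.2) and (5.4) with $p=2$ give, for $\eta\le\frac12$,

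$$P\{\inf_hD/G\le\eta/2\}\le\sum_kP\{D(h_k)\le\eta G(h_k)\}\le C\sum_{k\ge0}\min(\eta^{1/8},2^{-k}).$$

The right side tends to $0$ with $\eta$. Hence $\sup_hG/D=O_p(1)$.

*Second factor.* Where $G(h)>n^2$, this factor is at most $\|\xi\|=O_p(n^{1/2})$, because $\operatorname{tr}A\le n$ and $|Z|\le\sqrt G\,\|\xi\|$.

Where $G(h)\le n^2$, take $\theta=n^{-1/2}$. We use the increment bound for monotone coordinates that also underlies Kneip (1994). Since $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$, (5.5) gives

$$\|v(h)-v(h_k)\|^2\le G(h)-G(h_k)\le\theta G(h).$$

By the Cauchy–Schwarz inequality,

$$\frac{|Z(h)|}{\sqrt{G(h)}}\le\max_{k:\,G(h_k)\le n^2}\frac{|Z(h_k)|}{\sqrt{G(h_k)}}+\sqrt\theta\,\|\xi\| .$$

The maximum has $O(n^{1/2}\log n)$ terms, each with second moment at most $C$ by (5.1). It is therefore $O_p(n^{1/4}(\log n)^{1/2})$, while $\sqrt\theta\,\|\xi\|=O_p(n^{1/4})$. As $\operatorname{tr}A\le\sqrt{nG}$, the supremum of the second factor of (5.6) is $O_p(n^{3/4}(\log n)^{1/2})$. This proves Lemma 4.1, and with it Theorems 4.6 and 4.7. □
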